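# Sharp last-iterate rate, and its dependence on dimension, for the semidefinite proximal point algorithm with inertial and correction terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm with one inertial term and two correction terms for mixed variational inequalities. The proximal metric $G$ is positive semidefinite, the mapping is strongly monotone with respect to a positive semidefinite matrix $H$, and $G+H$ is positive definite. The error is the squared $H$-distance from the $k$-th iterate to a solution, normalized by the step size and the initial $G$-distance. For constant parameters in a range containing that of Izuchukwu, Shehu and Yao, the worst error over all dimensions has exact order $k^{-1/2}$, although the averaged iterate has error $O(1/k)$. Among problems with $\operatorname{rank}G\le d$, where $d\ge5$, the worst error for large $k$ is $k^{-1/2-\Theta(1/d)}$, up to factors independent of $k$ and $d$. On unconstrained affine problems it has order $\min\{d/k,k^{-1/2}\}$. Thus the slowest order needs rank proportional to $\sqrt k$ on such problems, but only to $\log k$ once one sign constraint is allowed. The best error that a deterministic method can guarantee in all dimensions with $N$ fixed-metric proximal steps is exactly $1/(4N)$, and Kim's method attains it. An application to Douglas–Rachford splitting is given.

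**Keywords:** proximal point algorithm; correction term; semidefinite metric; mixed variational inequality; lower bound

**2020 Mathematics Subject Classifications:** 90C33; 90C60; 65K15; 47H05

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $\theta:\mathbb R^n\to\mathbb R$ be convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The mixed variational inequality asks for $x^*\in C$ with
$$\theta(x)-\theta(x^*)+\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in C.\tag{1}$$
For a symmetric positive semidefinite matrix $H$, write $\langle x,y\rangle_H=x^\top Hy$ and $\|x\|_H^2=\langle x,x\rangle_H$. The mapping $F$ is *$H$-monotone* if
$$\langle x-y,F(x)-F(y)\rangle\ge\|x-y\|_H^2,\quad\forall x,y\in\mathbb R^n.\tag{2}$$
Given $\lambda>0$ and a second such matrix $G$, the proximal step $y=J(w)$ is the point of $C$ satisfying
$$\theta(x)-\theta(y)+\langle x-y,F(y)+\lambda^{-1}G(y-w)\rangle\ge0,\quad\forall x\in C.\tag{3}$$

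Iterating $J$ gives the proximal point algorithm (PPA). Singular matrices $G$ arise when splitting methods are written in this form [4]. Linear rates under additional regularity conditions are obtained in [1,13].

Chen, Ma and Yang [5] proved convergence of an inertial PPA when $G+H$ is positive definite. Izuchukwu, Shehu and Yao [11, Algorithm 3] added two correction terms:
$$\begin{cases}w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\\ y_{k+1}=J(w_k).\end{cases}\tag{4}$$
Their Theorem 4.3 gives convergence without a rate, and they leave the worst-case analysis of their method for future work.

No uniform rate is possible for $\|y_k-x^*\|_G$, as $F(x)=\varepsilon x$, $G=I$, $H=0$ shows when $\varepsilon\to0$. The part of the distance that (2) can control is $\|y_k-x^*\|_H$. The closest results for such a quantity are due to Davis and Yin [8]. For Douglas–Rachford splitting with a strongly convex function, they bound the squared distance by $o(1/k)$ at the best iterate and $O(1/k)$ at the average, but only by $o(k^{-1/2})$ at the last iterate.

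Last-iterate lower bounds are known for the residual [7,10], the objective value [7] and the duality gap [9]. For the residual of the PPA, a rotation of the plane is already a worst case [10]. We shall see that no fixed dimension contains the worst order of $\|y_k-x^*\|_H$.

A correction term with variable coefficients was introduced by Kim [12]. Starting from $y_1=J(w_0)$ and $w_1=y_1$, his method is
$$y_{k}=J(w_{k-1}),\qquad w_k=y_k+\frac{k-1}{k+1}(y_k-2y_{k-1}+w_{k-2}),\qquad k\ge2.\tag{5}$$
It is a form of the Halpern iteration analysed in [14], and Park and Ryu [16] proved that its residual is optimal.

### 1.1. Our contributions

Call $\lambda\|y_k-x^*\|_H^2/\|w_0-x^*\|_G^2$ the *error*. Let $E_k(d)$ be the worst error of (4) over problems with $\operatorname{rank}G\le d$, when all starting points coincide. Let $L_k(d)$ be the same quantity for *linear* problems, meaning that $C=\mathbb R^n$, $\theta=0$ and $F$ is affine. The parameters range over Assumption 3.1, which covers those of [11] and the plain PPA.

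1. For $d\ge5$ and $k\ge k_0$,
$$c\,k^{-\frac12-\frac{3}{2\lceil d/2\rceil}}\le E_k(d)\le K\,k^{-\frac12-\frac1{2(d-1)}},$$
where $c,K,k_0$ depend only on $\alpha,\delta$ (Theorems 3.4 and 3.8). Hence the dimension-free order is exactly $k^{-1/2}$. The lower bound uses an affine $F$ and one sign constraint. Already in $\mathbb R^8$ it gives $ck^{-7/8}$.
2. For $d\ge2$ and $k\ge k_0$, $L_k(d)$ has exact order $\min\{d/k,k^{-1/2}\}$. Consequently, the rank needed to produce an error of order $k^{-1/2}$ has order $\sqrt k$ for linear problems and $\log k$ in general (Corollary 3.9).
3. We compute $\sup_dL_k(d)$ exactly. Its leading constant is smallest at $\alpha=\delta=0$, and only there (Theorem 3.10).
4. Among deterministic methods that access $F$ only through $N$ evaluations of $J$, the best dimension-free guarantee is exactly $1/(4N)$. The last iterate of (5) attains it (Theorem 3.12).

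As usual in worst-case analysis, the examples depend on the number of iterations. We do not determine the exact exponent of $E_k(d)$ for fixed $d$.

### 1.2. Outline

Section 2 fixes the setting and proves two lemmas. Section 3 contains the four results above. Section 4 treats Douglas–Rachford splitting, and Section 5 concludes.

## 2. Preliminaries

**Assumption 2.1.** Problem (1) has a solution, $F$ is continuous and $H$-monotone, and $G+H$ is positive definite.

Under this assumption (3) is strongly monotone, so $J$ is well defined and single-valued. Every solution of (1) is a fixed point of $J$.

**Definition 2.2.** Put $R=\|w_0-x^*\|_G$. Then $E_k(d)$ is the supremum of $\lambda\|y_k-x^*\|_H^2/R^2$ for Algorithm 1 below. It is taken over all $n$ and $\lambda$, all data satisfying Assumption 2.1 with $\operatorname{rank}G\le d$, all solutions $x^*$, and all $w_0$ with $R>0$. Restricting to linear problems defines $L_k(d)$. We set $E_k=\sup_dE_k(d)$ and $L_k=\sup_dL_k(d)$.

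**Lemma 2.3.** *If $y=J(w)$ and $y'=J(w')$, then*
$$\langle(w-y)-(w'-y'),y-y'\rangle_G\ge\lambda\|y-y'\|_H^2.\tag{6}$$

*Proof.* Take $x=y'$ in (3) for $y$, and $x=y$ in (3) for $y'$. Add the two inequalities and use (2). ∎

The next lemma provides rotations that stay out of phase for a long time. Its constant does not depend on the number of rotations.

**Lemma 2.4.** *Let $r,k\ge1$ be integers and $\varepsilon=\frac1{66}k^{-1/(2r+2)}$. There are $\gamma_1,\dots,\gamma_r\in[1,2]$ such that*
$$\frac1r\sum_{l=1}^r\cos(\gamma_l\tau)\le1-\varepsilon^2\quad\text{whenever }2\varepsilon\le\tau\le\varepsilon^2\sqrt k.$$

*Proof.* Put
$$\Gamma(\tau)=\Big(\frac1r\sum_l(1-\cos\gamma_l\tau)\Big)^{1/2}=\Big(\frac2r\sum_l\sin^2\frac{\gamma_l\tau}2\Big)^{1/2}.$$
We need $\Gamma\ge\varepsilon$ on the stated range. For any choice of the $\gamma_l$, the function $\Gamma$ is $\sqrt2$-Lipschitz. Since $\sin x\ge0.8x$ on $[0,1]$, we also have $\Gamma(\tau)\ge\tau/2$ on $[0,1]$. It remains to treat $\tau\ge1$.

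Choose the $\gamma_l$ independently and uniformly in $[1,2]$. For $\tau\ge1$, the variable $\gamma_l\tau$ modulo $2\pi$ has density at most $2$. As $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, every $\varrho>0$ satisfies
$$\mathbb E\,e^{-(1-\cos\gamma_l\tau)/\varrho^2}\le2\int_{\mathbb R}e^{-2x^2/(\pi\varrho)^2}dx\le8\varrho.$$
Markov's inequality with $\varrho=3\varepsilon$ gives
$$\mathbb P(\Gamma(\tau)\le3\varepsilon)\le e^r(24\varepsilon)^r\le(66\varepsilon)^r.$$

At most $\varepsilon\sqrt k$ of the points $1,1+\varepsilon,1+2\varepsilon,\dots$ are less than or equal to $\varepsilon^2\sqrt k$. Since $\varepsilon\sqrt k(66\varepsilon)^r=1/66$, some choice of the $\gamma_l$ has $\Gamma>3\varepsilon$ at all of them. The Lipschitz bound then gives $\Gamma(\tau)\ge\varepsilon$ for $1\le\tau\le\varepsilon^2\sqrt k$. ∎

## 3. Methods & worst-case rates

**Assumption 3.1.** The parameters satisfy
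$$0\le\alpha<1,\qquad0<1-\delta<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.$$

We write
$$h=\frac{1-\delta}{1-\alpha},\qquad b=\frac{h\alpha^2}{1-\alpha},\qquad\kappa=h(2-h-2b).\tag{7}$$
For $0\le\alpha<1$, the condition on $\delta$ says exactly that $h>0$ and $\kappa>0$. The positive constants $K,K_i,c,c_1,k_0$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and $\delta$. The values of $K,c,k_0$ may change from line to line.

> **Algorithm 1** ([11, Algorithm 3], with equal starting points)
>
> 1. Choose $\alpha,\delta$ as in Assumption 3.1 and $w_0\in\mathbb R^n$. Set $y_{-1}=y_0=w_{-2}=w_{-1}=w_0$.
> 2. For $k=0,1,\dots$, compute $w_k$ and $y_{k+1}$ by (4).

**Remark 3.2.** Assumption 3.1 is the constant-parameter condition of Attouch and Cabot [2] for the relaxed inertial PPA. It includes $\delta=0$ with $0\le\alpha<1/3$. In [11] it is assumed that $0\le\alpha<\epsilon/(1+\epsilon)$ and $(1+\epsilon)\alpha/(1+\alpha\epsilon)<\delta<1$ for some $\epsilon>0$. These parameters are covered too, because they satisfy
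$$1-\delta<\frac{1-\alpha}{1+\alpha\epsilon}\le\frac{(1-\alpha)^2}{1-\alpha+\alpha^2}<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.$$

As in [11], put $x_j=(1-\delta)y_j+\delta w_{j-1}$. With $g_j=w_j-y_{j+1}$, we have $w_j=x_j+\alpha(x_j-x_{j-1})$ and $x_{j+1}=w_j-(1-\delta)g_j$. Define
$$m_j=\frac{x_{j-1}-x_j}h,\qquad v_j=x_j-\frac{\alpha h}{1-\alpha}m_j.$$
Then $w_j=v_j+bm_j$ and
$$v_{j+1}=v_j-hg_j,\qquad m_{j+1}=\alpha m_j+(1-\alpha)g_j,\qquad y_{j+1}=v_j+bm_j-g_j.\tag{8}$$

Any sequence satisfying the linear relations (8) for $j\ge0$ is called a *trajectory*, with *state* $\xi_j=(v_j,m_j)$. Differences and time shifts of trajectories are trajectories. A trajectory is a *run* if also $y_{j+1}=J(v_j+bm_j)$. Algorithm 1 is the run with $\xi_0=(w_0,0)$. On states we use the seminorm
$$\|(v,m)\|_W^2=\|v\|_G^2+\frac{h(2-h)}{2(1-\alpha)}\|m\|_G^2.$$

**Lemma 3.3.** *Under Assumption 3.1, every trajectory satisfies*
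$$\|\xi_{j+1}\|_W^2+2h\langle g_j,y_{j+1}\rangle_G+\frac\kappa2\big(\|g_j\|_G^2+\|m_j\|_G^2\big)\le\|\xi_j\|_W^2.\tag{9}$$

*Proof.* Since $v_j=y_{j+1}+g_j-bm_j$,
$$\|v_{j+1}\|_G^2\le\|v_j\|_G^2-2h\langle g_j,y_{j+1}\rangle_G-h(2-h)\|g_j\|_G^2+hb\big(\|g_j\|_G^2+\|m_j\|_G^2\big).$$
Convexity gives $\|m_{j+1}\|_G^2\le\alpha\|m_j\|_G^2+(1-\alpha)\|g_j\|_G^2$. Multiply this by $h(2-h)/(2(1-\alpha))$, add, and use $h(2-h)/2=hb+\kappa/2$. ∎

For a run, put $\xi^*=(x^*,0)$ and $z_j=\sqrt\lambda H^{1/2}(y_{j+1}-x^*)$. Apply (9) and (6) to its difference with the constant run at $\xi^*$, and to its difference with its own shift by $s\ge0$. This gives
$$\|\xi_{j+1}-\xi^*\|_W^2+2h\|z_j\|^2+\frac\kappa2\big(\|g_j\|_G^2+\|m_j\|_G^2\big)\le\|\xi_j-\xi^*\|_W^2,\tag{10}$$
$$\|\xi_{j+s+1}-\xi_{j+1}\|_W^2+2h\|z_{j+s}-z_j\|^2\le\|\xi_{j+s}-\xi_j\|_W^2.\tag{11}$$
By (10), both the best and the average of the iterates $y_1,\dots,y_k$ of Algorithm 1 have error at most $1/(2hk)$.

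### 3.1. Upper bounds

In low rank the state must often return near an earlier position. By (11), a large error would then occur many times, which (10) forbids. We quantify this by averaging over return times at all scales, in the manner of the pseudo-Poincaré inequalities of [6].

**Theorem 3.4.** *Under Assumption 3.1, for all $d\ge3$ and $k\ge1$,*
$$E_k(d)\le Kk^{-\frac12-\frac1{2(d-1)}}.$$
*In particular, $E_k\le Kk^{-1/2}$.*

*Proof.* We use only (8), (10) and (11). By homogeneity we may take $R=1$. Define
$$D(s)=\|\xi_{k-1+s}-\xi_{k-1}\|_W,\qquad\mathcal R(\varepsilon)=\{s\in\{0,\dots,k-1\}:D(s)\le\varepsilon\}.$$
By (10), $|\mathcal R(2)|=k$.

*Step 1: counting return times.* By (10), $\sum_j(\|g_j\|_G^2+\|m_j\|_G^2)\le2/\kappa$. Hence $\sum_j\|\xi_{j+1}-\xi_j\|_W^2\le K$ by (8), and the terms of this sum are nonincreasing by (11). We can therefore choose $K_1\ge1$ such that:

- $\|\xi_{j+1}-\xi_j\|_W\le K_1/\sqrt k$ for all $j\ge k-1$;
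- at least $k/2$ of the indices $j<k$ are *good*, meaning that $\|(0,m_j)\|_W\le K_1/(2\sqrt k)$.

The first property gives $D(s)\le sK_1/\sqrt k$, so
$$|\mathcal R(\varepsilon)|\ge\varepsilon\sqrt k/K_1,\qquad0<\varepsilon\le1.\tag{12}$$

Now let $3K_1/\sqrt k\le\varepsilon\le1$. The points $G^{1/2}(v_j-x^*)$ lie in the unit ball of a space of dimension at most $d$. That ball is covered by at most $(9/\varepsilon)^d$ balls of radius $\varepsilon/3$. One of them contains the points of at least $\frac k2(\varepsilon/9)^d$ good indices. If $j_0$ is the least of these indices and $j$ is any of them, (11) yields
$$D(j-j_0)\le\|\xi_j-\xi_{j_0}\|_W\le2\varepsilon/3+K_1/\sqrt k\le\varepsilon.$$
Thus
$$|\mathcal R(\varepsilon)|\ge\tfrac k2(\varepsilon/9)^d,\qquad3K_1/\sqrt k\le\varepsilon\le1.\tag{13}$$

*Step 2: averaging.* Let $f=(\sqrt{2h}\,z_{k-1+j})_{j\ge0}$, and let $\mathcal T$ be the left shift on $\ell^2(\mathbb N_0;\mathbb R^n)$. Summing (10) and (11) gives
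$$\|f\|_2\le1,\qquad\|\mathcal T^sf-f\|_2\le D(s).$$
For $i\ge0$, put $\varepsilon_i=2^{1-i}$ and let $\mathcal A_i$ be the average of $\mathcal T^s$ over $s\in\mathcal R(\varepsilon_i)$. These operators commute and have norm at most one. For every square-summable $f'$,
$$\|\mathcal A_if-f\|_2\le\varepsilon_i,\qquad\|(\mathcal A_if')_0\|\le|\mathcal R(\varepsilon_i)|^{-1/2}\|f'\|_2,$$
where the second bound is the Cauchy–Schwarz inequality. In particular $\mathcal A_i^2f\to f$, so
$$f=\mathcal A_0^2f+\sum_{i\ge1}(\mathcal A_i+\mathcal A_{i-1})(\mathcal A_i-\mathcal A_{i-1})f.$$
Since $\|(\mathcal A_i-\mathcal A_{i-1})f\|_2\le3\varepsilon_i$, evaluation at index $0$ gives
$$\sqrt{2h}\,\|z_{k-1}\|\le k^{-1/2}+6\sum_{i\ge1}\varepsilon_i|\mathcal R(\varepsilon_i)|^{-1/2}.\tag{14}$$

*Step 3: summation.* Split the sum at $\varepsilon_*=9K_1k^{-1/(2(d-1))}$. By (12), a term with $\varepsilon_i\le\varepsilon_*$ is at most $\sqrt{K_1\varepsilon_i}\,k^{-1/4}$. By (13), a term with $\varepsilon_i>\varepsilon_*$ is at most $9\sqrt2\,k^{-1/2}(\varepsilon_i/9)^{1-d/2}$.

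Both bounds decrease geometrically away from $\varepsilon_*$, with ratio at most $2^{-1/2}$. At $\varepsilon_*$ both are at most $Kk^{-1/4-1/(4(d-1))}$. Squaring (14) completes the proof. ∎

For linear problems, counting dimensions gives a stronger bound. It is a discrete analogue of the pointwise inequalities for exponential sums in [3].

**Proposition 3.5.** *Under Assumption 3.1, $L_k(d)\le d/(hk)$ for all $d,k\ge1$.*

*Proof.* Fix a linear problem and a unit vector $e$. Since $J$ is affine, the map sending $\xi_0-\xi^*$ to the sequence $(\langle e,z_j\rangle)_{j\ge0}$ of the corresponding run is linear. By (10), this sequence has $\ell^2$-norm at most $\|\xi_0-\xi^*\|_W/\sqrt{2h}$. The range $V$ of the map therefore has dimension at most $2d$. Restarting the run at $\xi_1$ shows that $V$ is invariant under the left shift.

Let $\pi_j=\max\{f_j^2:f\in V,\ \|f\|_2\le1\}$. Shift invariance gives $\pi_{j+1}\le\pi_j$. Expansion in an orthonormal basis of $V$ gives $\sum_j\pi_j=\dim V$. Hence $\pi_{k-1}\le2d/k$, and Algorithm 1 satisfies $\langle e,z_{k-1}\rangle^2\le dR^2/(hk)$. Maximize over $e$. ∎

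### 3.2. Lower bounds

We construct slow rotations that come into phase at step $k$. They are weakly coupled to one extra coordinate, which lies in $\ker G$ and carries the error.

Identify $\mathbb R^2$ with $\mathbb C$. For real $\omega$, consider the unconstrained problem with $F(x)=\mathrm i\omega x$, $\theta=0$, $G=I$, $H=0$ and $\lambda=1$. Its runs satisfy $g_j=\mathrm i\omega y_{j+1}=\sigma w_j$, where $\sigma=\mathrm i\omega/(1+\mathrm i\omega)$. Thus $\xi_{j+1}=M(\omega)\xi_j$ for a complex $2\times2$ matrix with $M(0)=\operatorname{diag}(1,\alpha)$.

For small $\omega$, this matrix has a simple eigenvalue $e^{\Lambda(\omega)}$ with eigenvector $(1,\chi(\omega))$, where $\Lambda$ and $\chi$ are analytic and vanish at $0$. The eigenvalue equations are
$$e^\Lambda=1-h\sigma(1+b\chi),\qquad(e^\Lambda-\alpha)\chi=(1-\alpha)\sigma(1+b\chi).$$
They give $\chi=\mathrm i\omega+O(\omega^2)$ and $e^\Lambda=1-\mathrm ih\omega-h(1-b)\omega^2+O(\omega^3)$. Therefore
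$$\Lambda(\omega)=-\mathrm ih\omega-\tfrac\kappa2\omega^2+O(\omega^3).\tag{15}$$

**Lemma 3.6.** *Let $k\ge k_0$ and $0<\phi\le2/\sqrt k$. There exist $\omega\in[\phi/(2h),2\phi/h]$, $\nu\in[0,K_2/k]$ and a trajectory in $\mathbb C$ with $\bar g_j=\mathrm i\omega\bar y_{j+1}$ such that*
$$\bar y_{k-s}=e^{(\nu+\mathrm i\phi)s}\quad(0\le s<k),\qquad|\bar v_0|\le K_3,\qquad|\bar m_0|\le K_3/\sqrt k.$$

*Proof.* By (15), for large $k$ the equation $-\operatorname{Im}\Lambda(\omega)=\phi$ has a solution in the stated interval, and $\nu=-\operatorname{Re}\Lambda(\omega)$ lies in $[0,\kappa\omega^2]$. The run with initial state $\bar v_0(1,\chi)$ has
$$\bar y_{j+1}=\bar v_0\,\frac{1+b\chi}{1+\mathrm i\omega}\,e^{j\Lambda}.$$
Choose $\bar v_0$ so that $\bar y_k=1$. Then $|\bar v_0|\le2e^{K_2}$ and $|\bar m_0|=|\chi\bar v_0|=O(k^{-1/2})$. ∎

Let $X$ be a Euclidean space and $F_0:X\to X$ an affine map with skew linear part. Take $u\in X$, $\ell\in\mathbb R$ and $\beta>0$, and let $\Omega$ be $\mathbb R$ or $[0,\infty)$. On $X\times\mathbb R$ define
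$$\begin{gathered}F(p,t)=\big(F_0(p)+\beta tu,\ t-\beta(\langle u,p\rangle-\ell)\big),\qquad C=X\times\Omega,\\ \theta=0,\qquad G=\operatorname{diag}(I,0),\qquad H=\operatorname{diag}(0,1),\qquad\lambda=1.\end{gathered}\tag{16}$$
Then $F$ is $H$-monotone and $G+H=I$. Let $\psi(p)$ be the projection of $\langle u,p\rangle-\ell$ onto $\Omega$. If $w$ has $X$-component $q$, then $J(w)=(p,t)$ is characterized by
$$q-p=F_0(p)+\beta^2\psi(p)u,\qquad t=\beta\psi(p).\tag{17}$$

**Lemma 3.7.** *There is $c_1>0$ with the following property. Suppose $\|u\|^2\le2$, and let a trajectory in $X$ satisfy $\bar g_j=F_0(\bar y_{j+1})$ and $\eta:=\psi(\bar y_k)>0$. Assume that*
$$\|\bar m_0\|\le c_1\eta,\qquad\beta^2\sum_{j=1}^k\psi(\bar y_j)^2\le c_1^2\eta^2.$$
*Then Algorithm 1 for (16), started at $w_0=(\bar v_0,0)$, produces $y_k=(p_k,t_k)$ with $t_k\ge\beta\eta/2$.*

*Proof.* Let $\Delta$ denote the $X$-component of the run minus the given trajectory. For either choice of $\Omega$,
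$$\psi(p)\langle u,p-\bar y\rangle\ge\psi(p)\big(\psi(p)-\psi(\bar y)\big)\ge-\tfrac14\psi(\bar y)^2.$$
By (17), it follows that $\langle\Delta g_j,\Delta y_{j+1}\rangle\ge-\beta^2\psi(\bar y_{j+1})^2/4$. Summing (9) for the difference gives
$$\|\Delta\xi_k\|_W^2+\frac\kappa2\sum_{j<k}\big(\|\Delta g_j\|^2+\|\Delta m_j\|^2\big)\le\|(0,\bar m_0)\|_W^2+\frac{h\beta^2}2\sum_{j=1}^k\psi(\bar y_j)^2.$$
By (8), $\Delta y_k=\Delta v_k+(h-1)\Delta g_{k-1}+b\Delta m_{k-1}$. Hence $\|p_k-\bar y_k\|\le K_4c_1\eta$, with $K_4$ independent of $c_1$. Take $c_1=1/(3K_4)$. As $\psi$ is $\sqrt2$-Lipschitz, $\psi(p_k)\ge\eta/2$. ∎

**Theorem 3.8.** *Under Assumption 3.1, the following hold for $k\ge k_0$.*

*(i) If $d\ge2$, then $L_k(d)\ge c\min\{d/k,k^{-1/2}\}$.*

*(ii) If $d\ge5$, then*
$$E_k(d)\ge c\,k^{-\frac12-\frac3{2\lceil d/2\rceil}}.$$
*The bound in (ii) is witnessed in dimension at most $d+1$, with $F$ affine, $\theta=0$ and $C$ a half-space.*

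*Proof.* (i) Put $r=\min\{\lfloor d/2\rfloor,\lfloor\sqrt k/\pi\rfloor\}$ and $\phi_l=2\pi l/k$ for $1\le l\le r$. Lemma 3.6 supplies $\omega_l$, $\nu_l$ and $r$ trajectories. Multiply each by $r^{-1/2}$ and combine them into one trajectory in $X=\mathbb C^r$. In (16) take
$$F_0(p)=(\mathrm i\omega_lp^{(l)})_{l\le r},\qquad u=r^{-1/2}(1,\dots,1),\qquad\ell=0,\qquad\Omega=\mathbb R.$$
Then $\eta=1$, and for $0\le s<k$,
$$\psi(\bar y_{k-s})=\operatorname{Re}\sum_{j\ge0}\frac{(s/k)^j}{j!}\cdot\frac1r\sum_{l=1}^r(k\nu_l)^je^{\mathrm i\phi_ls}.$$
The functions $s\mapsto e^{\mathrm i\phi_ls}$ are orthogonal on $\{0,\dots,k-1\}$, and $0\le k\nu_l\le K_2$. By the triangle inequality in $\ell^2$,
$$\sum_{j=1}^k\psi(\bar y_j)^2\le e^{2K_2}k/r.$$
For large $k$, Lemma 3.7 applies with $\beta^2=c_1^2e^{-2K_2}r/k$. The origin is a solution and $R\le K_3$, so $L_k(d)\ge\beta^2/(4K_3^2)$. This proves (i).

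(ii) Put $r=\lceil d/2\rceil-1\ge2$, and take $\varepsilon$ and $\gamma_l$ from Lemma 2.4. Since $\varepsilon\ge k^{-1/6}/66$, all requirements below that $k$ be large are independent of $d$. Use the rotations of Lemma 3.6 with $\phi_l=\gamma_l/\sqrt k$, again multiplied by $r^{-1/2}$.

These rotations lose amplitude, and we compensate with one real coordinate moving at constant speed. With $a=e^{K_2}/(hk)$, this coordinate follows the trajectory
$$\bar g_j=\bar m_j=-a,\qquad\bar y_j=ha(j-k),\qquad\bar v_j=\bar y_{j+1}+(b-1)a.$$
Thus $X=\mathbb C^r\times\mathbb R$ has dimension $2r+1\le d$. In (16) take
$$F_0(p)=\big((\mathrm i\omega_lp^{(l)})_{l\le r},-a\big),\quad u=(r^{-1/2},\dots,r^{-1/2},1),\quad\ell=1-\varepsilon^2,\quad\Omega=[0,\infty).$$
The combined trajectory has $\|\bar v_0\|=O(1)$, $\|\bar m_0\|=O(k^{-1/2})$ and $\eta=\varepsilon^2$.

By convexity, $e^{\nu_ls}-1\le(e^{K_2}-1)s/k$ for $0\le s<k$. Hence
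$$\langle u,\bar y_{k-s}\rangle=\frac1r\sum_le^{\nu_ls}\cos(\phi_ls)-e^{K_2}\frac sk\le\frac1r\sum_l\cos\frac{\gamma_ls}{\sqrt k}-\frac sk.$$
The right side is always at most $1$. It is at most $\ell$ when $s\ge\varepsilon^2k$, and also when $2\varepsilon\sqrt k\le s\le\varepsilon^2k$, by Lemma 2.4. For large $k$ we obtain
$$\sum_{j=1}^k\psi(\bar y_j)^2\le(2\varepsilon\sqrt k+1)\eta^2\le3\varepsilon\sqrt k\,\eta^2.$$
Also $\|\bar m_0\|\le c_1\eta$ for large $k$, since $\eta\ge k^{-1/3}/66^2$. Lemma 3.7, with $\beta^2=c_1^2/(3\varepsilon\sqrt k)$, gives $t_k\ge\beta\varepsilon^2/2$.

It remains to locate a solution. Substitution shows that $F$ vanishes at the feasible point
$$p^*=\Big(\Big(\frac{\mathrm ia}{\sqrt r\,\omega_l}\Big)_{l\le r},\ \ell+\frac a{\beta^2}\Big),\qquad t^*=\frac a\beta.$$
We have $a/\omega_l=O(k^{-1/2})$ and $a/\beta^2=O(\varepsilon k^{-1/2})$. For large $k$ the latter is at most $\varepsilon^2/4$. Consequently $R=\|\bar v_0-p^*\|\le K$ and $t^*\le\beta\varepsilon^2/4$. Therefore
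$$\|y_k-x^*\|_H^2=(t_k-t^*)^2\ge\frac{\beta^2\varepsilon^4}{16}=\frac{c_1^2}{48\cdot66^3}\,k^{-\frac12-\frac3{2(r+1)}}.$$
By (10) this also forces $R>0$, and (ii) follows. ∎

**Corollary 3.9.** *Under Assumption 3.1, $ck^{-1/2}\le L_k\le E_k\le Kk^{-1/2}$ for $k\ge k_0$. For any sequence of positive integers $d_k$,*
$$\liminf_{k\to\infty}\sqrt k\,E_k(d_k)>0\iff\liminf_{k\to\infty}\frac{d_k}{\log k}>0,$$
$$\liminf_{k\to\infty}\sqrt k\,L_k(d_k)>0\iff\liminf_{k\to\infty}\frac{d_k}{\sqrt k}>0.$$

*Proof.* For $d\ge5$ and $k\ge k_0$, Theorems 3.4 and 3.8 give
$$c\,e^{-3(\log k)/d}\le\sqrt k\,E_k(d)\le Ke^{-(\log k)/(2d)}.$$
Since $E_k(d)$ is nondecreasing in $d$, the first equivalence follows. The other assertions follow from Theorem 3.4, Proposition 3.5 and Theorem 3.8(i). ∎

### 3.3. The exact constant for linear problems

Translate a linear problem so that $x^*=0$, and put $T=2J-I$. Then $g_j=\frac12(I-T)w_j$. By (8) and induction, $w_j=P_j(T)w_0$ for a real polynomial $P_j$ of degree at most $j$ that depends only on $\alpha$ and $\delta$. Let $\|P_j\|_2$ be the Euclidean norm of its coefficient vector.

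**Theorem 3.10.** *Under Assumption 3.1, $L_k=L_k(k)=\frac14\|P_{k-1}\|_2^2$ for all $k\ge1$, and*
$$L_k\sim\frac1{4\sqrt{\pi\kappa k}}\qquad(k\to\infty).$$
*Moreover $\kappa\le1$, with equality only for $\alpha=\delta=0$. In that case $L_k=4^{-k}\binom{2k-2}{k-1}$.*

*Proof.* By (6), $4\lambda\|Jw\|_H^2\le\|w\|_G^2-\|Tw\|_G^2$. Hence $4\lambda\sum_{j\ge0}\|JT^jw_0\|_H^2\le R^2$. Since $y_k=JP_{k-1}(T)w_0$, the Cauchy–Schwarz inequality gives $L_k\le\frac14\|P_{k-1}\|_2^2$.

For the converse, let $U$ be the shift on $\mathbb R^N$, with $Ue_i=e_{i+1}$ for $i<N$ and $Ue_N=0$. Put $u=\sum_i(-1)^{N-i}e_i$. The matrix
$$(I-U)(I+U)^{-1}=I+2\sum_{j\ge1}(-U)^j$$
has symmetric part $uu^\top$. Let $S$ be its skew part. Take (16) with $F_0=S$, $\beta=1$, $\ell=0$ and $\Omega=\mathbb R$. Since $(I+U^\top)u=e_N$, equation (17) becomes
$$p=\tfrac12(I+U)q,\qquad t=\tfrac12\langle e_N,q\rangle.\tag{18}$$
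With $N=k$ and $w_0=(q,0)$, we get $t_k=\frac12\langle P_{k-1}(U)^\top e_k,q\rangle$. The vector $P_{k-1}(U)^\top e_k$ lists the coefficients of $P_{k-1}$ in reverse order. Choosing $q$ parallel to it gives equality.

For the asymptotics, let $w_j(\omega)$ be the iterate for $F(x)=\mathrm i\omega x$ with $w_0=1$. Here $T=(1-\mathrm i\omega)/(1+\mathrm i\omega)$, so Parseval's identity gives
$$\|P_j\|_2^2=\frac1\pi\int_{\mathbb R}\frac{|w_j(\omega)|^2}{1+\omega^2}\,d\omega.$$
The quantities $\|\xi_j\|_W^2$ and $|w_j|^2+|m_j|^2$ are comparable. Thus (9), with $g_j=\sigma w_j$ and $|\sigma|\le1$, yields $\|\xi_{j+1}\|_W^2\le(1-c|\sigma|^2)\|\xi_j\|_W^2$. It follows that
$$|w_j(\omega)|^2\le K\exp\big(-cj\omega^2/(1+\omega^2)\big).$$
In particular, the region $|\omega|>1$ contributes an exponentially small amount.

Expand $\xi_0=(1,0)$ in the eigenvectors of $M(\omega)$. As $\omega\to0$, the coefficient of $(1,\chi)$ tends to $1$ and the other eigenvalue tends to $\alpha<1$. By (15), $|w_j(s/\sqrt j)|^2\to e^{-\kappa s^2}$ for each real $s$. Dominated convergence gives $\sqrt j\,\|P_j\|_2^2\to(\pi\kappa)^{-1/2}$.

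Finally, $\kappa=1-(1-h)^2-2hb$. This equals $1$ only if $h=1$ and $b=0$, that is, $\alpha=\delta=0$. Then $P_j(x)=2^{-j}(1+x)^j$ and $\|P_j\|_2^2=4^{-j}\binom{2j}j$. ∎

**Remark 3.11.** The experiments in [11] use $\alpha=0.5$ and $\delta=0.9$, for which $\kappa=0.32$. To guarantee a given small error on all linear problems, this choice needs asymptotically $3.125$ times as many iterations as the plain PPA.

### 3.4. The optimal method

The upper bound below follows from the known potential for the Halpern iteration (see [12,14,16]). The lower bound adapts the shift construction of [16] and the adaptive choice of directions from [15]. Here the hidden information is a sign, which cannot be observed until the whole chain has been traversed.

**Theorem 3.12.** *Let $N\ge1$ and $\lambda>0$.*

*(i) Under Assumption 2.1, method (5) satisfies $\lambda\|y_N-x^*\|_H^2\le\|w_0-x^*\|_G^2/(4N)$.*

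*(ii) Let $C=\mathbb R^{2N+1}$, $\theta=0$, $G=\operatorname{diag}(I_{2N},0)$, $H=\operatorname{diag}(0,1/\lambda)$, $w_0=0$ and $R>0$. Suppose a deterministic method accesses $F$ only through $N$ evaluations of $J$ and then returns a point $\hat y$. Then there is an affine $H$-monotone $F$, with a solution $x^*$, such that $\|w_0-x^*\|_G=R$ and $\lambda\|\hat y-x^*\|_H^2\ge R^2/(4N)$.*

*Proof.* (i) Translate so that $w_0=0$, and write $g_k=w_k-y_{k+1}$. Induction in (5) gives $(k+1)w_k=k(2y_k-w_{k-1})$ for $k\ge1$. With $s_k=kg_{k-1}+(k+1)g_k$, this can be written in the two forms
$$k(y_{k+1}-y_k)=-y_{k+1}-s_k,\qquad(k+1)(y_{k+1}-y_k)=-y_k-s_k.$$
Put $\Phi_k=k^2\|g_{k-1}\|_G^2+k\langle g_{k-1},y_k\rangle_G$. Pair the first identity with $(k+1)g_k$ and the second with $kg_{k-1}$, and subtract. By (6),
$$\Phi_k-\Phi_{k+1}=k(k+1)\langle g_k-g_{k-1},y_{k+1}-y_k\rangle_G\ge0.$$
As $\Phi_1=0$, we have $\Phi_N\le0$. With $R=\|x^*\|_G$, another use of (6) gives
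$$\lambda\|y_N-x^*\|_H^2\le\langle g_{N-1},y_N-x^*\rangle_G\le R\|g_{N-1}\|_G-N\|g_{N-1}\|_G^2\le\frac{R^2}{4N}.$$

(ii) It suffices to treat $\lambda=1$ and then divide $F$ by $\lambda$. Put $a=R/\sqrt N$. Let $q_i\in\mathbb R^{2N}$ be the first component of the $i$-th query. Choose a unit vector $e_i$ orthogonal to $q_1,\dots,q_i$ and $e_1,\dots,e_{i-1}$, and answer with
$$\Big(q_i+\frac a2e_1-\frac12\sum_{l<i}\langle e_l,q_i\rangle(e_l-e_{l+1}),\ 0\Big).\tag{19}$$

After the last query, form $S$ and $u$ as in Theorem 3.10 using $e_1,\dots,e_N$, and extend $S$ by zero on the orthogonal complement. Put $p^*=a\sum_le_l$ and $t_\pm^*=\pm a/2$, and define
$$F_\pm(p,t)=\big(S(p-p^*)\pm(t-t_\pm^*)u,\ \ t-t_\pm^*\mp\langle u,p-p^*\rangle\big).$$
Both mappings are $H$-monotone, and they vanish at the points $(p^*,t_\pm^*)$, which have $G$-seminorm $R$. By (18), with $e_{N+1}=0$, their proximal steps at a query with first component $q$ are
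$$\Big(q+\frac a2e_1-\frac12\sum_{l\le N}\langle e_l,q\rangle(e_l-e_{l+1}),\ \pm\frac12\langle e_N,q\rangle\Big).$$
Since $e_l\perp q_i$ for $l\ge i$, both agree with every answer (19). The method therefore returns the same $\hat y$ for $F_+$ and $F_-$. Its last coordinate is at distance at least $a/2$ from one of $t_\pm^*$. ∎

The metric and the step size are fixed in Theorem 3.12(ii). Methods that vary them, such as those of [17], are outside its scope.

## 4. Application to Douglas–Rachford splitting algorithm

Let $A$ and $B$ be maximal monotone operators on $\mathbb R^n$, with $B$ strongly monotone with modulus $\mu>0$. Suppose $A+B$ has a zero $x^*$, which is then unique. Write $J_\lambda^A=(I+\lambda A)^{-1}$. Algorithm 5 of [11] is (4) with
$$J=\tfrac12(I+T),\qquad T=(2J_\lambda^A-I)(2J_\lambda^B-I).$$
If $w^*$ is a fixed point of $J$, then $x^*=J_\lambda^Bw^*$. The approximate solution after $k$ steps is $\hat x_k=J_\lambda^Bw_{k-1}$. In this setting our bounds concern the full Euclidean distance to the solution.

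**Theorem 4.1.** *Under Assumption 3.1, with equal starting points,*
$$\|\hat x_k-x^*\|^2\le\frac{K\|w_0-w^*\|^2}{\lambda\mu\sqrt k}.$$
*For all $\lambda,\mu>0$ and $k\ge1$, there are such operators on $\mathbb R^k$ and points $w_0\ne w^*$ with*
$$\|\hat x_k-x^*\|^2=\frac{4L_k}{(1+\lambda\mu)^2}\|w_0-w^*\|^2.$$
*Hence the dimension-free order $k^{-1/2}$ is sharp for every fixed $\lambda$ and $\mu$.*

*Proof.* Let $\Delta$ denote differences between the values at two points. Since $2J_\lambda^A-I$ is nonexpansive,
$$\begin{aligned}\langle\Delta w-\Delta J,\Delta J\rangle&=\tfrac14\big(\|\Delta w\|^2-\|\Delta T\|^2\big)\\&\ge\langle\Delta w-\Delta J_\lambda^B,\Delta J_\lambda^B\rangle\ge\lambda\mu\|\Delta J_\lambda^B\|^2.\end{aligned}$$
Thus (10) and (11) hold with $G=I$, $\xi^*=(w^*,0)$ and $z_j=\sqrt{\lambda\mu}\,(\hat x_{j+1}-x^*)$. The proof of Theorem 3.4 gives the upper bound.

For the example, let $Q$ be the cyclic shift on $\mathbb R^k$. The map $(I-Q)/2$ is firmly nonexpansive, so it equals $J_\lambda^A$ for a maximal monotone $A$. Let $B$ be $\mu I$ plus the normal cone operator of the line $\mathbb Re_k$. Then $x^*=0$, we may take $w^*=0$, and
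$$J_\lambda^Bw=\frac{\langle e_k,w\rangle}{1+\lambda\mu}\,e_k.$$
We have $Te_i=e_{i+1}$ for $i<k$ and $Te_k\in\mathbb Re_1$. Hence $(T^\top)^je_k=e_{k-j}$ for $j<k$, and $\|P_{k-1}(T)^\top e_k\|^2=\|P_{k-1}\|_2^2=4L_k$. Take $w_0=P_{k-1}(T)^\top e_k$. ∎

**Remark 4.2.** For $k\ge3$ the operator $A$ in this example is not a subdifferential. The theorem shows that the last-iterate exponent appearing in [8] is the right one for monotone operators. It does not decide the case of convex minimization.

## 5. Conclusion

Throughout the parameter range of [11], the convergence theorem for mixed variational inequalities can be strengthened to a dimension-free bound of order $k^{-1/2}$ for $\|y_k-x^*\|_H^2$, and to no better order. On linear problems, constant inertial and correction terms only enlarge the leading worst-case constant. Kim's variable coefficients give the error $1/(4N)$, which is optimal among deterministic methods with a fixed proximal step.

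Bounding the rank of $G$ by $d$ restores the order $1/k$ on linear problems. In general it improves the exponent only by an amount of order $1/d$. Two questions remain open: the exact exponent for fixed $d$, and whether seven is the least rank at which the worst error exceeds $1/k$ by a power of $k$.

## References

[1] Alcantara JH. Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523; 2026.

[2] Attouch H, Cabot A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math Program. 2020;184:243–287.

[3] Borwein P, Erdélyi T. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. Math Ann. 2000;316:39–60.

[4] Bredies K, Chenchene E, Lorenz DA, Naldi E. Degenerate preconditioned proximal point algorithms. SIAM J Optim. 2022;32:2376–2401.

[5] Chen C, Ma S, Yang J. A general inertial proximal point algorithm for mixed variational inequality problem. SIAM J Optim. 2015;25:2120–2142.

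[6] Coulhon T, Saloff-Coste L. Isopérimétrie pour les groupes et les variétés. Rev Mat Iberoam. 1993;9:293–314.

[7] Davis D, Yin W. Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer; 2016. p. 115–163.

[8] Davis D, Yin W. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math Oper Res. 2017;42:783–805.

[9] Golowich N, Pattathil S, Daskalakis C, Ozdaglar A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory; 2020. arXiv:2002.00057.

[10] Gu G, Yang J. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J Optim. 2020;30:1905–1921.

[11] Izuchukwu C, Shehu Y, Yao J-C. Convergence results for proximal point algorithm with inertial and correction terms. Appl Anal. 2025;104(9):1732–1752.

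[12] Kim D. Accelerated proximal point method for maximally monotone operators. Math Program. 2021;190:57–87.

[13] Li X, Rockafellar RT, Sun D. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519; 2026.

[14] Lieder F. On the convergence rate of the Halpern-iteration. Optim Lett. 2021;15:405–418.

[15] Nemirovsky AS. Information-based complexity of linear operator equations. J Complexity. 1992;8:153–175.

[16] Park J, Ryu EK. Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning; 2022.

[17] Valkonen T, Pock T. Acceleration of the PDHGM on partially strongly convex functions. J Math Imaging Vision. 2017;59:394–414.
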